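\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\Fbil}{\mathcal{F}^{\mathrm{bil}}_{n,L,D}}

\title{A Short Proof that the Last Iterate is Slower\\ than the Averaged Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

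\begin{document}
\maketitle

\begin{abstract}
We revisit the last iterate of the extragradient (EG) algorithm on smooth convex-concave saddle point problems. \citet{GPDO} proved that its rate of convergence is $\Theta(1/\sqrt T)$, whereas averaging gives $O(1/T)$. We give a short, self-contained proof of both halves of their result. The lower bound, which covers all consistent one-step stationary methods of any polynomial degree, follows from the vanishing of one finite difference. It needs no Chebyshev polynomials, and a single instance is hard for all three measures of error. The upper bound follows from one identity, applied first to the iterates and then to their gradients. Every original constant is matched or improved.
\end{abstract}

\section{Introduction}
Let $f$ be a smooth function that is convex in its first argument and concave in its second, and consider the problem
\begin{equation}\label{eq:problem}
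\min_{\x\in\R^{n_\x}}\ \max_{\y\in\R^{n_\y}} f(\x,\y).
\end{equation}
The classical first-order method for \eqref{eq:problem} is the extragradient (EG) algorithm of \citet{Kor}. The average of its first $T$ extrapolation points has primal-dual gap $O(1/T)$ \citep{Nem}. Golowich, Pattathil, Daskalakis and Ozdaglar (\citeyear{GPDO}), henceforth GPDO, determined what happens without averaging. Their main result is the following pair of matching bounds.

\begin{theorem}[Upper bound; informal version of Theorem \ref{thm:ub}]
For a monotone Lipschitz operator, the $T$th iterate of EG has operator value of norm $O(1/\sqrt T)$. For problem \eqref{eq:problem}, its primal-dual gap is also $O(1/\sqrt T)$.
\end{theorem}

\begin{theorem}[Lower bound; informal version of Theorem \ref{thm:lb}]
Every consistent 1-stationary canonical linear iterative (1-SCLI) method of degree $k$ has last-iterate error $\Omega(1/(k\sqrt T))$ on some bilinear problem. The bound applies to EG with $k=2$.
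\end{theorem}

We prove both statements at full strength, using no result of GPDO or of later work. Most of the simplification is in the lower bound, which is the half that separates the last iterate from the average. Later work had already made the upper bound short, and our saving there is modest.

\subsection{Related work}
\paragraph{Upper bounds.}
GPDO assume in addition that the Jacobian of the operator is Lipschitz, and they control the growth of the gradient norm by matrix inequalities. \citet{GLG} removed this assumption with a computer-found proof that the norm never increases. The shortest argument we know is that of \citet[Section 5.1]{COZ}, who obtain this fact from one monotonicity inequality and one Lipschitz inequality. The rate then follows from a second, separately proved estimate, the descent inequality of \citet{Kor}. More general analyses appear in \citet{TD} and \citet{ULG}, and the bound \eqref{eq:ub} below is stated in Corollary 2.3 of the latter.

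Our proof uses the same instances of monotonicity and Lipschitzness as Korpelevich and Cai et al., and the identity behind Lemma \ref{lem:three} is standard. What we add is that their two estimates are the same estimate. The three points of an EG step satisfy a relative-error condition in the style of \citet{SS}, and so do their three images under the operator. One computation therefore replaces two.

\paragraph{Lower bounds.}
The SCLI model is due to \citet{ASS}. GPDO reduce their lower bound to an extremal problem for polynomials, using the functions $\nu\langle\x,\y\rangle$ plus linear terms. They solve it by citing the optimality of Chebyshev polynomials \citep{AS} and estimating those polynomials to second order just outside $[-1,1]$. Their bound on function values also needs an explicit diagonalization and a case analysis that compares times $T$ and $2T$. \citet{DW} adapt this approach to cocoercive operators. \citet{GPD} treat multi-step methods whose coefficient matrices have degree one, which does not cover general $k$. We know of no later simplification of the degree-$k$ theorem.

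We keep GPDO's family of hard functions and replace the rest of the argument. The Chebyshev theory gives way to Lemma \ref{lem:poly}, whose proof is a finite difference and a telescoping sum. The analysis of two times disappears once the direction of the saddle point is chosen suitably. The idea behind Lemma \ref{lem:poly} comes from another area. \citet{Spa}, extending ideas of Buhrman and Szegedy, bounds the approximate degree of OR by testing a polynomial at the perfect squares and one extra point. Our lemma is a variant in which the extra point is close to zero. \citet{BT} prove Markov--Bernstein inequalities in a related way.

\paragraph{Outline.}
Section \ref{sec:prelim} fixes notation. Sections \ref{sec:lb} and \ref{sec:ub} prove the lower and upper bounds and are independent of each other. Appendix \ref{sec:avg} derives the known rate for averages, so that the separation is self-contained as well.

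\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation.} We write $\z=(\x,\y)\in\R^n$, where $n=n_\x+n_\y$. Norms are Euclidean, and $\mathcal B(\x,D)$ is the closed ball of radius $D$ about $\x$. The letters $k$ and $T$ denote positive integers. An operator $F:\R^n\to\R^n$ is \emph{monotone} if $\langle F(\z)-F(\z'),\z-\z'\rangle\ge0$ for all $\z,\z'$. It is \emph{$L$-Lipschitz} if $\|F(\z)-F(\z')\|\le L\|\z-\z'\|$ for all $\z,\z'$.

For a differentiable convex-concave $f$, put $F_f=(\nabla_\x f,-\nabla_\y f)$. The tangent inequalities at $\z$ in the two variables combine to give
\begin{equation}\label{eq:tangent}
f(\x,\y')-f(\x',\y)\le\langle F_f(\z),\z-\z'\rangle .
\end{equation}
Exchanging $\z$ with $\z'$ and adding shows that $F_f$ is monotone. Its zeros are the saddle points of $f$.

\begin{definition}[Hamiltonian and primal-dual gap]
Fix a saddle point $\z^*=(\x^*,\y^*)$ and a radius $D>0$, and let $\MZ=\mathcal B(\x^*,D)\times\mathcal B(\y^*,D)$. Define
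\[
\Ham_f(\z)=\|F_f(\z)\|^2,\qquad
\Gap_f^\MZ(\z)=\max_{\z'\in\MZ}\,\bigl(f(\x,\y')-f(\x',\y)\bigr).
\]
\end{definition}

\section{Lower bound for 1-SCLI algorithms}\label{sec:lb}
Let $n$ be even and $n_\x=n_\y=n/2$. The bilinear function $f(\x,\y)=\x^\top\bM\y+\bb_1^\top\x+\bb_2^\top\y$ has operator
\begin{equation}\label{eq:bilinear}
F_f(\z)=\bA\z+\bb,\qquad
\bA=\begin{pmatrix}0&\bM\\-\bM^\top&0\end{pmatrix},\qquad
\bb=\begin{pmatrix}\bb_1\\-\bb_2\end{pmatrix}.
\end{equation}
Given $L,D>0$, let $\Fbil$ consist of the $L$-Lipschitz operators of this form such that $\bA$ is invertible and the saddle point $\z^*=-\bA^{-1}\bb$ has norm $D$. As in GPDO, algorithms in this section start at $\z^{(0)}=0$.

\begin{definition}[1-SCLI algorithms and consistency; \citealp{ASS}]
An algorithm is a \textbf{1-SCLI} if there are matrix-valued maps $\bC_0,\bN$ such that, on the operator $\bA\z+\bb$, it performs the update
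\begin{equation}\label{eq:scli}
\z^{(t+1)}=\bC_0(\bA)\z^{(t)}+\bN(\bA)\bb .
\end{equation}
It is \textbf{consistent} if $\z^{(t)}\to-\bA^{-1}\bb$ for every invertible $\bA$ as in \eqref{eq:bilinear} and every $\bb$.
\end{definition}

For a consistent algorithm, take $\bb=-\bA\z^*$ and pass to the limit in \eqref{eq:scli}. This gives $\z^*=\bC_0(\bA)\z^*-\bN(\bA)\bA\z^*$ for every $\z^*$, that is,
\begin{equation}\label{eq:consistent}
\bC_0(\bA)=I+\bN(\bA)\bA .
\end{equation}
EG with any constant step size $\eta$, defined in \eqref{eq:eg} below, is a 1-SCLI that satisfies \eqref{eq:consistent} with $\bN(\bA)=-\eta(I-\eta\bA)$.

\subsection{The 1-SCLI lower bound}
\begin{theorem}[Last-iterate lower bounds]\label{thm:lb}
Consider a 1-SCLI that is consistent, or that merely satisfies \eqref{eq:consistent}. Suppose that $\bN$ is a real polynomial of degree at most $k-1$. Then for all $L,D>0$ and $T\ge1$ there is an $F_f\in\Fbil$ on which the following hold simultaneously:
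\begin{enumerate}
\item $\Ham_f(\z^{(T)})\ge \dfrac{L^2D^2}{16k^2T}$;
\item $\Gap_f^\MZ(\z^{(T)})\ge \dfrac{LD^2}{k\sqrt{8T}}$;
\item $f(\z^{(T)})-f(\z^*)\ge \dfrac{LD^2}{12k\sqrt T}$.
\end{enumerate}
\end{theorem}

GPDO define iteration complexity as the supremum of the error over $\Fbil$, so this implies their Theorem 9. That theorem has the constants $20,20,36$ in place of $16,8,12$. It also asserts item 3 only in absolute value, and only at one of the two times $T$ and $2T$.

The proof uses one fact about polynomials, which we establish in Section \ref{sec:poly}.

\begin{lemma}\label{lem:poly}
Let $P$ be an even real polynomial of degree at most $2k$ that is nonnegative on $\R$ and has $P(0)=1$. If $0<h\le1/2$, then $P(s)\ge1-4h^2$ for some $s\in\{h,1,2,\dots,k\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Take $\bM=\nu I$ and $\bb=-\bA\z^*$, where $\nu\in(0,L]$ and the point $\z^*$ of norm $D$ will be chosen below. Then $F_f\in\Fbil$ and
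\begin{equation}\label{eq:hard}
f(\z)-f(\z^*)=\nu\langle\x-\x^*,\y-\y^*\rangle .
\end{equation}
Identify $(\x,\y)$ with $\x+i\y\in\mathbb C^{n/2}$, so that $\bA$ is multiplication by $-i\nu$. By \eqref{eq:consistent}, $\bC_0(\bA)=q(\bA)$ for a real polynomial $q$ of degree at most $k$ with $q(0)=1$, and $\z^*$ is a fixed point of \eqref{eq:scli}. Hence
\begin{equation}\label{eq:orbit}
\z^{(T)}-\z^*=-\lambda^T\z^*,\qquad\text{where }\lambda=q(-i\nu).
\end{equation}

To choose $\nu$, apply Lemma \ref{lem:poly} with $h=1/\sqrt{8T}$ to the even polynomial
\[
P(s)=q(isL/k)\,q(-isL/k),
\]
which equals $|q(-isL/k)|^2$ for real $s$. Put $\nu=sL/k$ for the resulting $s$. Then, using Bernoulli's inequality,
\[
\frac{L}{k\sqrt{8T}}\le\nu\le L,\qquad
|\lambda|^{2T}\ge\Bigl(1-\frac1{2T}\Bigr)^T\ge\frac12 .
\]

To choose $\z^*$, fix a real unit vector $\be\in\R^{n/2}$ and put $\rho=D|\lambda|^T/\sqrt2\ge D/2$. The point $\z^*=-\rho(1+i)\lambda^{-T}\be$ has norm $D$, and \eqref{eq:orbit} becomes
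\[
\x^{(T)}-\x^*=\y^{(T)}-\y^*=\rho\,\be .
\]
The three errors can now be read off from \eqref{eq:hard}:
\[
\Ham_f(\z^{(T)})=2\nu^2\rho^2,\qquad
\Gap_f^\MZ(\z^{(T)})=2\nu D\rho,\qquad
f(\z^{(T)})-f(\z^*)=\nu\rho^2 .
\]
Substituting $\rho\ge D/2$ and $\nu\ge L/(k\sqrt{8T})$, and noting that $4\sqrt8<12$, proves all three items.
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}\label{sec:poly}
\begin{proof}
We may assume that $P(h),P(1),\dots,P(k)$ all lie in $[0,1]$, since a value above $1$ already proves the claim. As $P$ is a polynomial in $s^2$, the quotient
\[
R(s)=\frac{P(s)-P(h)}{s^2-h^2}
\]
is an even polynomial of degree less than $2k$. Taking a difference lowers the degree of a polynomial, so the $2k$th difference of $R$ vanishes:
\[
\sum_{j=-k}^{k}(-1)^j\binom{2k}{k+j}R(j)=0 .
\]
The largest binomial coefficient here is the one with $j=0$. Therefore
\[
\frac{1-P(h)}{h^2}=|R(0)|\le2\sum_{j=1}^k|R(j)|
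\le2\sum_{j=1}^k\frac1{j^2-\frac14}
=2\sum_{j=1}^k\Bigl(\frac1{j-\frac12}-\frac1{j+\frac12}\Bigr)<4,
\]
and we can take $s=h$.
\end{proof}

\section{Upper bound for the extragradient algorithm}\label{sec:ub}
With step size $\eta$, one step of EG on an operator $F$ is
\begin{equation}\label{eq:eg}
\z^{(t+1/2)}=\z^{(t)}-\eta F(\z^{(t)}),\qquad
\z^{(t+1)}=\z^{(t)}-\eta F(\z^{(t+1/2)}).
\end{equation}

\begin{theorem}[Last-iterate upper bound]\label{thm:ub}
Let $F:\R^n\to\R^n$ be monotone and $L$-Lipschitz, with $F(\z^*)=0$ and $\|\z^{(0)}-\z^*\|\le D$. If $0<\eta<1/L$, then the EG iterates satisfy
\begin{equation}\label{eq:ub}
\|F(\z^{(T)})\|\le\frac{D}{\eta\sqrt{(1-\eta^2L^2)(T+1)}} .
\end{equation}
If $F=F_f$ for a convex-concave $f$, then also $\Gap_f^\MZ(\z^{(T)})\le(1+\sqrt2)D\,\|F(\z^{(T)})\|$. In particular, for $\eta\le1/(2L)$ these two bounds give
\begin{equation}\label{eq:original}
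\|F(\z^{(T)})\|\le\frac{2D}{\eta\sqrt T},\qquad
\Gap_f^\MZ(\z^{(T)})\le\frac{2\sqrt2\,D^2}{\eta\sqrt T}.
\end{equation}
\end{theorem}

Theorem 10 of GPDO asserts \eqref{eq:original} under the stronger hypotheses that $F$ has a $\Lambda$-Lipschitz Jacobian and that $\eta\le\min\{5/(\Lambda D),1/(30L)\}$.

\subsection{Proof of Theorem \ref{thm:ub}}
We apply the next lemma twice: to the three points of an EG step, and to their images under $F$.

\begin{lemma}\label{lem:three}
If vectors $\bu,\bp,\bv$ satisfy $\|\bv-\bp\|\le\ell\|\bu-\bp\|$, then
\[
\|\bu\|^2-\|\bv\|^2\ge2\langle\bu-\bv,\bp\rangle+(1-\ell^2)\|\bu-\bp\|^2 .
\]
\end{lemma}
\begin{proof}
The left side equals $2\langle\bu-\bv,\bp\rangle+\|\bu-\bp\|^2-\|\bv-\bp\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Translate so that $\z^*=0$, put $\ell=\eta L$, and write $(\z,\w,\z^+)$ for $(\z^{(t)},\z^{(t+1/2)},\z^{(t+1)})$. Since $\z^+-\w=\eta(F(\z)-F(\w))$, Lipschitzness gives
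\[
\|\z^+-\w\|\le\ell\|\z-\w\|,\qquad
\|F(\z^+)-F(\w)\|\le\ell\|F(\z)-F(\w)\| .
\]
Since $\z-\z^+=\eta F(\w)$, monotonicity at the pairs $(\w,0)$ and $(\z,\z^+)$ gives
\[
\langle\z-\z^+,\w\rangle\ge0,\qquad
\langle F(\z)-F(\z^+),F(\w)\rangle\ge0 .
\]
Lemma \ref{lem:three}, applied to $(\z,\w,\z^+)$ and to $(F(\z),F(\w),F(\z^+))$, therefore yields
\[
\|\z\|^2-\|\z^+\|^2\ge(1-\ell^2)\eta^2\|F(\z)\|^2,\qquad
\|F(\z)\|\ge\|F(\z^+)\| .
\]
Sum the first inequality over $t=0,\dots,T$. The left side is at most $D^2$, and by the second inequality the right side is at least $(T+1)(1-\ell^2)\eta^2\|F(\z^{(T)})\|^2$. This proves \eqref{eq:ub}.

The first inequality also shows that $\|\z^{(T)}\|\le D$. Every $\z'\in\MZ$ has $\|\z'\|\le\sqrt2D$, so the gap bound follows from \eqref{eq:tangent} and the Cauchy--Schwarz inequality. Finally, if $\ell\le1/2$ then $(1-\ell^2)^{-1/2}\le2/\sqrt3$, and \eqref{eq:original} follows because $1+\sqrt2<\sqrt6$.
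\end{proof}

\section{Conclusion and Future Work}
The $\Theta(1/\sqrt T)$ last-iterate rate of EG rests on two elementary facts. A polynomial of degree less than $2k$ has vanishing $2k$th difference, and the operator carries the three points of an EG step to three points that obey the same two inequalities.

It would be interesting to know whether the finite-difference argument extends to the multi-step methods of \citet{GPD}. The obstacle is that $|q|^2$ is then replaced by a squared spectral radius, which need not be a polynomial.

\appendix
\section{The averaged iterate}\label{sec:avg}
Neither theorem depends on this appendix. It records how the rate of \citet{Nem} also follows from Lemma \ref{lem:three}.

Work in the setting of Theorem \ref{thm:ub} with $F=F_f$, and fix $\z'\in\MZ$. Apply the lemma to the triple $(\z^{(t)}-\z',\,\z^{(t+1/2)}-\z',\,\z^{(t+1)}-\z')$, and then use \eqref{eq:tangent}:
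\begin{align*}
\|\z^{(t)}-\z'\|^2-\|\z^{(t+1)}-\z'\|^2
&\ge2\eta\langle F(\z^{(t+1/2)}),\z^{(t+1/2)}-\z'\rangle\\
&\ge2\eta\bigl(f(\x^{(t+1/2)},\y')-f(\x',\y^{(t+1/2)})\bigr).
\end{align*}
The last expression is convex in $\z^{(t+1/2)}$. Let $\bar\z^{(T)}=\frac1T\sum_{t=0}^{T-1}\z^{(t+1/2)}$. Averaging over $t$, applying Jensen's inequality and maximizing over $\z'$ gives
\[
\Gap_f^\MZ(\bar\z^{(T)})\le\frac{(1+\sqrt2)^2D^2}{2\eta T}\le\frac{3D^2}{\eta T}.
\]

With $\eta=1/(2L)$, the average thus has gap at most $6LD^2/T$, whereas Theorem \ref{thm:lb} gives an instance on which $\z^{(T)}$ has gap at least $LD^2/\sqrt{32T}$. The difference is not caused by the use of half steps. On that instance $\z^{(T+1/2)}-\z^*=\rho\bigl((1-\eta\nu)\be,(1+\eta\nu)\be\bigr)$, so $\z^{(T+1/2)}$ has the same gap $2\nu D\rho$ as $\z^{(T)}$.

\end{document}
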